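# Adaptive L-Tests for High Dimensional Regression under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive $L$-tests combine, over many values of $k$, the sums $L_k$ of the $k$ largest squared scores. Their null theory has required either weak dependence or a value of $k$ below a small power of the sample size. We show that neither is needed for self-normalized scores. For $n$ independent score vectors in $\mathbb R^m$ with any correlation matrix, the law of $(L_1,\ldots,L_k)$ is close to its Gaussian counterpart uniformly over all monotone sets, convex or not. Apart from moment conditions, we only require $(k/n^2+1/n)\log^C(mn)\to0$. Consequently, the wild bootstrap gives asymptotically exact size to the Cauchy combination over a growing dyadic grid, and to other monotone combinations, under non-Gaussian designs and heteroscedastic errors. The exponent $2$ cannot be improved.

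## 1 Introduction

The best test of a large block of regression coefficients depends on how many of them are nonzero. The maximum of the squared scores suits sparse alternatives, and their sum suits dense ones. Zhao, Song and Ma (2026), building on Ma, Feng and Wang (2024), interpolate between the two with the top-$k$ sums $L_k$. They compute a wild bootstrap $p$-value for each $k$ on a dyadic grid and merge these by the Cauchy rule of Liu and Xie (2020).

The theory for this procedure rests on the asymptotic independence of extremes and sums (Feng et al., 2024). It treats $k$ that is fixed or proportional to the dimension, and it assumes a Gaussian design, bounded eigenvalues, geometric mixing and dimension $o(n^2)$. Yan, Zhuang and Feng (2026) use similar dependence conditions for change points. These conditions exclude factor models and groups of nearly collinear covariates.

Without weak dependence, the two ends of the family are well understood. For maxima, see Chernozhukov, Chetverikov and Kato (2013, 2017) and the recent rates of Lopes and Masini (2026) and Chernozhukov et al. (2026). For sums of squares and other $\ell_p$ norms, see Giessing and Fan (2020), Wang and Xu (2022) and Fang and Koike (2024). Much less is known in between. Zhou et al. (2018) require $k^2\log m=o(n^\delta)$ with $\delta<1/7$. Ding et al. (2025) bound the error for $L_k$, and for minimum $p$-value combinations, by $k^{7/2}n^{-1/4}$ up to logarithms, under a sparse eigenvalue condition. These results concern convex acceptance regions, and that of a Cauchy combination need not be convex.

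We prove a single Gaussian approximation for every monotone function of $(L_1,\ldots,L_k)$. It allows any correlation matrix and holds for $k$ up to $n^2$, apart from logarithms. The main difficulty is that $L_k$ is not smooth, and that its fluctuations have a random scale anywhere between about $\sqrt k$ and $k$. We reduce the whole family to polylogarithmically many smooth statistics and compare each with its Gaussian version on its own random scale. We then prove an anti-concentration inequality for monotone sets on the same scale.

Section 2 defines the tests and states the results. Section 3 discusses their limits, and the Appendix contains the proofs.

## 2 Test Procedures

Consider i.i.d. observations from
$$Y=X_a^\top\beta_a+X_b^\top\beta_b+\varepsilon,\qquad X_a\in\mathbb R^q,\quad X_b\in\mathbb R^m,$$
and the hypothesis $H_0:\beta_b=0$. Divide the sample into $n$ blocks of $d\ge\max(2q,1)$ observations. In block $i$, let $\mathbf X_{b,i}$ and $\mathbf Y_i$ be the data, and let $\mathbf P_i$ be the projection onto the span of the nuisance columns. Define
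$$\xi_i=\mathbf X_{b,i}^\top(\mathbf I-\mathbf P_i)\mathbf Y_i,\qquad Z_j=\frac{\sum_{i=1}^n\xi_{ij}}{(\sum_{i=1}^n\xi_{ij}^2)^{1/2}},\tag{1}$$
with $0/0=0$. For $z\in\mathbb R^m$, let $L_l(z)$ be the sum of the $l$ largest $z_j^2$, and put $L(z)=(L_1(z),\ldots,L_k(z))$. The bootstrap vector $Z^*$ is obtained by replacing $\xi_i$ with $\zeta_i\xi_i$, where the $\zeta_i$ are independent random signs.

These scores differ from those of Zhao, Song and Ma in two ways. The nuisance is removed blockwise, which makes the $\xi_i$ i.i.d. under $H_0$. Also, each score is self-normalized instead of using a pooled variance. For the global test we take $q=0$ and $d=1$, so that $n$ is the sample size and the sign flips are their wild bootstrap.

Below, $C$ and $c$ denote positive absolute constants, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable.

### 2.1 All parameters $k$ simultaneously

A set $\mathcal D\subset\mathbb R^k$ is *decreasing* if $y\in\mathcal D$ and $y'\le y$ coordinatewise imply $y'\in\mathcal D$.

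**Theorem 1.** *Let $\xi_1,\ldots,\xi_n\in\mathbb R^m$, $n\ge2$, be i.i.d. with mean zero, unit variances and covariance matrix $\Sigma$. Suppose that, for some $B,\kappa\ge1$,*
$$\|\xi_{1j}\|_r\le Br^2\quad(r\ge2,\ j\le m),\qquad \mathrm E|v^\top\xi_1|^3\le\kappa(v^\top\Sigma v)^{3/2}\quad(v\in\mathbb R^m).$$
*Define $Z$ by (1) and let $G\sim N(0,\Sigma)$. For every $k\le m$,*
$$\sup_{\mathcal D}\big|\mathrm P(L(Z)\in\mathcal D)-\mathrm P(L(G)\in\mathcal D)\big|\le CB\log^2(mn)\Big(\frac k{n^2}+\frac{\kappa^2}n\Big)^c,$$
*where the supremum is over all decreasing Borel sets.*

The matrix $\Sigma$ may be singular and may have eigenvalues of order $m$. The theorem bounds the Kolmogorov distance for every nondecreasing function of $L$.

Self-normalization is essential for this range. Suppose that $\xi_i$ is a standard Gaussian vector times an independent bounded scalar $r_i$, with $\mathrm Er_i^2=1$ and $r_i^2$ nonconstant. Then $L_m(n^{-1/2}\sum\xi_i)$ is distributed as $(n^{-1}\sum r_i^2)\chi_m^2$. The Gaussian approximation of the raw sum therefore fails once $m\gg n$.

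### 2.2 Adaptive procedure

Let $\mathcal G\subset\{1,\ldots,k\}$ have $O(\log(mn))$ elements, as a dyadic grid does. Write $\mathrm P^*$ for probability given the data, and for $l\in\mathcal G$ put
$$\hat S_l(x)=\mathrm P^*(L_l(Z^*)\ge x),\qquad p_l=\hat S_l(L_l(Z)),\qquad p_l^*=\hat S_l(L_l(Z^*)).$$
Let $\Psi:[0,1]^{\mathcal G}\to[-\infty,\infty]$ be Borel and nonincreasing. Assume that it strictly decreases when all coordinates increase within $(0,1)$. Examples are Fisher's rule, $-\min_l p_l$, and the Cauchy statistic $|\mathcal G|^{-1}\sum_l\tan\{(1/2-p_l)\pi\}$, set to $\infty$ if some $p_l=0$. Define
$$T=\Psi(p),\qquad T^*=\Psi(p^*),\qquad p_T=\mathrm P^*(T^*\ge T).$$
We reject when $p_T\le\alpha$. As in Zhou et al. (2018), one layer of resampling suffices.

We impose the following conditions, with $B$ fixed.

- **(A1)** $\mathrm E(\varepsilon\mid X)=0$, $\mathrm E(\varepsilon^2\mid X)\ge1/B$, and $\mathrm E(|\varepsilon|^r\mid X)\le(Br)^r$ for $r\ge2$.
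- **(A2)** For some matrix $\Gamma$, the vector $X^*=X_b-\Gamma X_a$ satisfies $\|X_j^*\|_2=1$, $\|X_j^*\|_r\le Br$ for $r\ge2$, and $\mathrm{Cov}(X_b\mid X_a)\succeq B^{-1}\mathrm E(X^*X^{*\top})$ almost surely.
- **(A3)** $\|v^\top X^*\|_3\le B\|v^\top X^*\|_2$ for all $v$.

The last requirement in (A2) holds whenever $X^*$ is centered and independent of $X_a$. None of the conditions restricts the correlation matrix of $X^*$.

Let $G$ be centered Gaussian with the correlation matrix of $\xi_1$ as its covariance. Put $S_l(x)=\mathrm P(L_l(G)\ge x)$, $p^G_l=S_l(L_l(G))$ and $T^G=\Psi(p^G)$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If (A1)–(A3) hold and $(k/n^2+1/n)\log^C(mn)\to0$, then under $H_0$,*

(i) $\sup_x|\mathrm P(T\ge x)-\mathrm P(T^G\ge x)|\to0$;

(ii) $\mathrm P(p_T\le\alpha)\to\alpha$ *for every $\alpha\in(0,1)$.*

Thus the full grid, from the maximum to the sum, can be used when $m\le n^2/\log^{C'}n$ for a large absolute constant $C'$. When $m$ is larger, even as large as $\exp(n^c)$, the grid can still run up to $n^2/\log^{C'}m$.

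### 2.3 The boundary $k\asymp n^2$

The order $n^2$ is familiar from the bias of scale-invariant sum-type tests (Feng et al., 2015). The bootstrap does not remove this bias.

**Theorem 3.** *Let $q=0$ and $d=1$. Let $\varepsilon$ and the coordinates of $X$ be independent, each equal to $\sqrt2$ with probability $1/3$ and to $-1/\sqrt2$ otherwise. Then (A1)–(A3) hold. If $n\to\infty$ and $m/n^2\to\infty$, then under $H_0$ the Kolmogorov distance between $L_m(Z)$ and $L_m(G)$ tends to one, and $p_m\to0$ in probability.*

## 3 Conclusion

Bootstrap calibration of adaptive $L$-tests needs no asymptotic independence, no mixing and no separate treatment of fixed and diverging $k$. Up to logarithms, it works for $k\ll n^2$ and can fail beyond that range.

The exponent $c$ given by our proof is very small, so Theorem 1 identifies the range of validity but not the optimal rate. The results concern the scores (1). They do not cover the pooled-variance statistic, and they do not assert that the standard Cauchy quantile is a valid critical value. Sharper rates and heavier tails remain open.

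## 4 Appendix

Let $g$ be a standard Gaussian vector. We use the following known results.

- **(T1)** (Royen, 2014.) $\mathrm P(g\in K\cap K')\ge\mathrm P(g\in K)\mathrm P(g\in K')$ for closed convex sets symmetric about the origin.
- **(T2)** (Ehrhard, 1983.) If $\{(x,t):x\in K_t\}$ is convex, then $\Phi^{-1}(\mathrm P(g\in K_t))$ is concave in $t$.
- **(T3)** (Prékopa–Leindler; Prékopa, 1973.) Let $f\ge0$ and $0<\eta<1$. If $f((1-\eta)x+\eta y)\ge e^{-\eta(1-\eta)|x-y|^2/2}$ for all $x\in E$ and $y\in K$, then $\mathrm Ef(g)\ge\mathrm P(g\in E)^{1-\eta}\mathrm P(g\in K)^\eta$.
- **(T4)** (Nazarov, 2003; Chernozhukov et al., 2017.) For at most $m$ jointly Gaussian $N(0,1)$ variables, $\mathrm P(t-\delta<\max|G_j|\le t)\le C\delta\sqrt{\log 2m}$.
- **(T5)** (Brascamp and Lieb, 1976.) If the density of $\mu$ is proportional to $e^{-|x|^2/2-\mathcal V(x)}$ with $\mathcal V$ convex, then $\mathrm{Var}_\mu f\le\mathrm E_\mu|\nabla f|^2$.
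- **(T6)** (Kane, 2014.) If $Q$ is a polynomial of degree $D$ and $g'$ is an independent copy of $g$, then $\mathrm P(|Q(g)|<\epsilon|\nabla Q(g)\cdot g'|)\le CD^2\epsilon$.

### 4.1 Proof of Theorem 1

For later use, we allow the coordinates to be split into two sets, with $\mathcal D\subset\mathbb R^{2k}$ constraining the top-$l$ sums of both.

**Conventions.** Put $\Delta=k/n^2+\kappa^2/n$. Let $H\ge C_0B\log^2(mn)$ and $H_i=H^{A^i}$. Write $x\lesssim_i y$ if $x\le H_i^Cy$ with $C$ independent of $A$. We take the absolute constant $A$ large, and then $C_0$ large.

We prove that the error is at most $C/H$ whenever
$$H_{16}\Delta\le1.\tag{2}$$
The theorem follows on taking $H=\Delta^{-c}$ with $c=A^{-16}$, since its bound is trivial if this $H$ is too small. Note that (2) gives $H_{16}\le n$.

Put $\iota=(mn)^{-10}$, $R=1/H_1$, $\delta=1/H_2$ and $\theta=H_{15}/n$. A quantity is *negligible* if it is $O((mn)^{-100})$. We replace each summand $\xi$ by $\xi\,\mathbf 1\{\|\xi\|_\infty\le H\}$, and do the same for Gaussian summands. This changes the sums with negligible probability and the first four moments by negligible amounts.

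**Step 1. Classes of coordinates.** Write $G_j=\mathbf a_j\cdot g$ with unit vectors $\mathbf a_j$. The distance between $j$ and $j'$ is $\min_\pm|\mathbf a_j\pm\mathbf a_{j'}|$.

Within each of the two sets of coordinates, let $M$ run down through the powers of two. As long as some remaining index has at least $M$ remaining indices within distance $R$, remove it together with $M-1$ of the others. These form a *cluster* with that index as its *center*. The clusters removed for one value of $M$ form a *class* $J$. There are at most $H$ classes, and each $j\in J$ has fewer than $2M$ members of $J$ within distance $R$.

For $l\le\min(k,|J|)$ define
$$F_{J,l}(z)=\text{the sum of the $l$ largest }z_j^2,\ j\in J,\qquad b_{J,l}=\min(l,\sqrt{lM}).$$
Each $L_l$ is a nondecreasing function of the vector $F$, so it suffices to treat decreasing sets for $F$. Every coordinate of $F$ is convex in $z$.

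We often omit $J$. Let $z_{(l)}$ be the $l$th largest $|z_j|$ in $J$, and put
$$N(t;z)=\#\{j\in J:|z_j|>t\},\qquad T(s;z)=\sum_{j\in J}(z_j^2-s)_+.$$
Then $F_l(z)=\min_s\{ls+T(s;z)\}$, and the minimum is attained at $s=z_{(l)}^2$.

**Lemma 1.** *With probability at least $1-C/H$, we have $N(t-5\delta;G)\le8\{N(t;G)+H_1M\}$ for all $J$ and $t$.*

*Proof.* Fix a power of two $l$ with $H_1M\le l\le|J|/4$. List the variables $\pm G_j$, $j\in J$, as $(y_j)$, with correlations $\rho_{jj'}$. Put $\beta=1/(5\delta)$ and $w_j=\{1+e^{-\beta(y_j-t)}\}^{-1}$, where the random $t$ is chosen so that $\sum w_j=2l$. Let $d_j=w_j(1-w_j)$ and $\bar d=\sum d_j$. Gaussian integration by parts gives
$$2lH\ge\mathrm E\sum y_jw_j=\beta\,\mathrm E\frac{\sum d_jd_{j'}(1-\rho_{jj'})}{\bar d}\ge\frac{\beta R^2}2\mathrm E(\bar d-M).$$
Hence $\mathrm E\bar d\le2l/H_1$.

Suppose that $G_{(l)}-G_{(4l)}\le1/\beta$. Then $t\ge G_{(l)}-2/\beta$, since otherwise $4l$ weights would exceed $1/2$. The variables of rank greater than $l$ have total weight at least $l$, and each has $1-w_j\ge c$. Thus $\bar d\ge cl$, an event of probability at most $C/H_1$.

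Take a union bound over $J$ and $l$. For given $t$, use the least power of two $l\ge\max\{N(t;G)+1,H_1M\}$. If $4l>|J|$, the claim is trivial. ∎

**Lemma 2.** *Let $\omega\in\{H_3,H_8\}$ and $z\in\{Z,G\}$. With probability at least $1-C/H$, we have $\|z\|_\infty\le H$, and for every $J$ and $t\in[0,H]$ there is a polynomial $Q$ of degree at most $2H$ with*
$$\sup_{t\le x\le t+1/\omega}|T(x^2;z)-Q(x)|\lesssim_2\frac{\sqrt{MN}}\omega+\frac Nn,\qquad N=N(t-3\delta;z).$$

*Proof.* We treat $Z$. The argument for $G$ is the same, with $\Theta=1$ below. The bound on $\|Z\|_\infty$ follows from Bernstein's inequality.

List the variables $\pm Z_j$, $j\in J$, as $y_j=S_j(1+V_j/\sqrt n)^{-1/2}$. Here $S_j=\pm n^{-1/2}\sum_i\xi_{ij}$ and $V_j=n^{-1/2}\sum_i(\xi_{ij}^2-1)$. Let $\tau=\delta/H^4$, and let $\mathcal F$ be generated by all but the last $\lceil\tau^2n\rceil$ observations. Write $S_j^0$ and $V_j^0$ for their contributions. By Hoeffding's inequality, outside a negligible event these are bounded by $H^3$ and $|y_j-S_j^0|\le\delta$.

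For $t_0\in\delta\mathbb Z\cap[0,H]$ put
$$\mathcal W=\{j:S_j^0>t_0-\delta\},\qquad f(v)=\sum_{j\in\mathcal W}e^{\mathrm ivy_j}.$$
Let $\omega_1=H^2/(\tau R)$ and $\Omega=\sqrt n/H^7$. We claim that, when all $|S_j^0|,|V_j^0|\le H^3$,
$$\mathrm E(|f(v)|^2\mid\mathcal F)\le3M|\mathcal W|\qquad(\omega_1\le|v|\le\Omega).\tag{3}$$
Pairs whose signed unit vectors are within distance $R$ contribute at most $2M|\mathcal W|$. For any other pair, write
$$e^{\mathrm iv(y_j-y_{j'})}=e^{\mathrm iv(S_j-S_{j'})}\Theta(\mathbf x),\qquad\mathbf x=(S_j,V_j,S_{j'},V_{j'}).$$
The function $\Theta$ is holomorphic and bounded by $e$ on the polydisc of radius $8H^3$. Its homogeneous part of degree $r$ is therefore bounded by $e(\|\mathbf x\|_\infty/8H^3)^r$. Moreover, $\mathrm P(\|\mathbf x\|_\infty>2yH^3\mid\mathcal F)\le8e^{-cy^2H^2}$ for $y\ge1$. So we may replace $\Theta$ by its Taylor polynomial of degree $\lfloor H\rfloor$, with negligible error in conditional mean.

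Each monomial expands into at most $n^H$ products. Each product is bounded by $H^{2H}$ and involves at most $H$ observations. At least $\tau^2n/2$ observations outside $\mathcal F$ are not involved, and each of them contributes a characteristic function of modulus at most $\exp(-cv^2R^2/n)$. The total is at most $\exp(CH^2-cH^4)$, which proves (3).

By (3) and Markov's inequality, with probability at least $1-C/H$, for all $J$ and $t_0$,
$$\int_\omega^\Omega\frac{|f(v)|}{v^2}\,dv\lesssim_2\frac{\sqrt{M|\mathcal W|}}\omega,\qquad\frac1\Omega\int_{-\Omega}^\Omega|f(v)|\,dv\lesssim_2\sqrt{M|\mathcal W|}+\frac{|\mathcal W|}\Omega.\tag{4}$$
By comparison with the Fejér kernel, the second bound also controls the number of $y_j$, $j\in\mathcal W$, in any interval of length $1/\Omega$.

Choose $t_0\in(t-\delta,t]$. Then $|\mathcal W|\le2N$, and for $x\ge t$,
$$T_1(x):=\sum_{j\in J}(|z_j|-x)_+=\sum_{j\in\mathcal W}\Big\{\frac{y_j-x}2+\frac1\pi\int_0^\infty\frac{1-\cos v(y_j-x)}{v^2}\,dv\Big\}.$$
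Split the integral into three ranges.

- The range $v\le\omega$ gives a function whose $r$th derivative is at most $|\mathcal W|\omega^{r-1}$ for $r\ge2$. On $[t,t+1/\omega]$ it is within $|\mathcal W|/n$ of its Taylor polynomial of degree $\lfloor H\rfloor$.
- The range $[\omega,\Omega]$ gives a constant plus a term bounded by the first integral in (4).
- The range $v>\Omega$ gives a constant plus terms bounded by $C\min\{\Omega^{-1},\Omega^{-2}|y_j-x|^{-1}\}$. Summing over intervals of length $1/\Omega$ bounds their total by $\lesssim_2\sqrt{M|\mathcal W|}/\Omega+|\mathcal W|/\Omega^2$.

Finally, use $T(x^2;z)=2xT_1(x)+2\int_x^\infty T_1$. ∎

**Step 2. Smooth statistics.** We work at two *levels*, $i=3$ and $i=8$. At level $i$ put $\omega=H_i$, $\lambda=H_{i+1}$ and $\gamma=H/\lambda$. For each class $J$ and each $s\in\lambda^{-1}\mathbb Z\cap[0,2H^2]$, define the *feature*
$$U(z)=\sum_{j\in J}u(z_j),\qquad u(x)=\lambda^{-1}\log\big(1+e^{\lambda(x^2-s)}\big).$$
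There are at most $\lambda^2$ features. Let $U^{(l)}$ be the sum of the $l$ largest terms of $U$. Let $c_U$ satisfy $\mathrm P(U(G)<c_U)\le\lambda^{-3}\le\mathrm P(U(G)\le c_U)$, and set
$$e_{J,l}(z)=\max_{U\text{ of class }J}(U^{(l)}(z)-c_U)_+.$$

Direct calculation gives, for $r\le7$,
$$|u^{(r)}(x)|\le C\{\lambda(1+|x|)\}^ru(x),\qquad0\le u''\le C\lambda H^2,\qquad u\le CH^2u''\text{ on }[-H,H].\tag{5}$$
Also, $U$ is the average of $T(s+y;z)$ under the logistic density in $y$ with scale $1/\lambda$. We have $u(x)\ge(x^2-s)_+$, and $u(x)\le(x^2-t^2)_++e^{-H}$ when $s\ge t^2+\gamma$.

Put $\mathbf v=\sum u'(z_j)\mathbf a_j$, $\mathbf A=\sum u(z_j)\mathbf a_j\mathbf a_j^\top$ and $\sigma=\|\mathbf A\|_F$. If $|\chi_j|\le u(z_j)$, then Cauchy–Schwarz gives
$$\Big|\sum\chi_j\mathbf a_j\Big|^2\le\sum|\Sigma_{jj'}|u(z_j)u(z_{j'})\le U\sigma,\qquad\Big\|\sum\chi_j\mathbf a_j\mathbf a_j^\top\Big\|_F\le\sigma.\tag{6}$$

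**Lemma 3.** *With probability at least $1-C/H$, every feature of level $i$ satisfies, at $z=G$,*
$$U\ge c_U,\qquad|\mathbf v|+\sigma\lesssim_{i+1}U-c_U+\iota.$$

*Proof.* The function $u$ is holomorphic and bounded by $CH^2$ within distance $c/(\lambda H)$ of $[-H,H]$. By Bernstein's approximation theorem, a polynomial $P$ of degree $\lesssim_{i+1}1$ approximates $u$, $u'$ and $u''$ on this interval to within $\iota/m$.

Let $Q(g)=\sum P(\mathbf a_j\cdot g)-c_U$. Apply (T6) to $Q$, and then to $\nabla Q\cdot g''$ for another independent copy $g''$. Given $g$, outside probability $C\epsilon$ we have $|\nabla Q\cdot g''|\ge\epsilon|\nabla Q|$ and $|g'^\top\nabla^2Q\,g''|\ge\epsilon^2\|\nabla^2Q\|_F$. Take $\epsilon=\lambda^{-C}$. Then $|\nabla Q|+\|\nabla^2Q\|_F\lesssim_{i+1}|Q|$ outside probability $\lambda^{-3}$.

When $\|G\|_\infty\le H$, (5) and (6) give $\sigma\le CH^2\|\nabla_g^2U\|_F$. A union bound finishes the proof. ∎

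**Lemma 4.** *Suppose that $z$ and $z'$ satisfy the conclusion of Lemma 2, and that $z$ satisfies that of Lemma 1. Let $\epsilon\le1/\lambda$. Suppose that every feature of level $i$ satisfies $U(z)\ge c_U$ and*
$$|U(z')-U(z)|\le\epsilon\{U(z)-c_U+\theta U(z)+\iota\}.\tag{7}$$
*Then, coordinatewise, $|F(z')-F(z)|\le H_2^C\,b/\omega+4\epsilon\,e(z)$.*

*Proof.* Let $\{x,x'\}=\{z,z'\}$. By (7), $U(x')\le(1+4\epsilon)U(x)+\iota$. For $t\in[0,H]$, choose a grid point $s\in[t^2+\gamma,t^2+2\gamma]$. Then
$$T(s;x')\le(1+4\epsilon)T(t^2;x)+3\iota.$$
Taking $t=x_{(l)}$ gives $F_l(x')\le F_l(x)+CH^2l/\lambda$, which settles the case $l\le M$. The display also gives $N(t+\delta;x')\lesssim_2N(t;x)+1$. That bound is trivial for $t\notin[0,H]$.

Now let $l>M$ and $t\in\{z_{(l)},z'_{(l)}\}$. The last bound and Lemma 1 give, in turn,
$$N(t+\delta;z)\lesssim_2l,\qquad N(t-4\delta;z)\lesssim_2l,\qquad N(t-3\delta;z')\lesssim_2l.$$
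By Lemma 2 and (2), the function $D(y)=T(y^2;z')-T(y^2;z)$ is within $\mathcal E\lesssim_2b_l/\omega$ of a polynomial $Q$ on $[t,t+1/\omega]$.

Let $\|Q\|$ be the supremum of $|Q|$ on this interval. By Markov's inequality for derivatives of polynomials, $Q$ has constant sign and $|Q|\ge\|Q\|/2$ on a subinterval of length $c/(H^2\omega)$. The image of this subinterval under squaring contains $[s-\gamma,s+\gamma]$ for a grid point $s\ge t^2+\gamma$. The logistic density has mass at most $2e^{-H}$ outside $[-\gamma,\gamma]$. Hence the feature at $s$ satisfies
$$|U(z')-U(z)|\ge\|Q\|/4-\mathcal E-\iota.$$

Put $x_t=lt^2+T(t^2;z)-F_l(z)$. Then $x_t\ge\sum_{r>l}(z_{(r)}^2-t^2)_+$, so $U(z)\le U^{(l)}(z)+x_t+\iota$. Also $U(z)\lesssim_2l$, and $\theta l\le b_l/\omega$ by (2). Therefore (7) gives
$$|D(t)|\le\|Q\|+\mathcal E\le4\epsilon x_t+4\epsilon e_l(z)+H_2^Cb_l/\omega.$$
For $t=z_{(l)}$ we have $x_t=0$ and $F_l(z')\le F_l(z)+D(t)$. For $t=z'_{(l)}$ we have $F_l(z')=F_l(z)+x_t+D(t)$. Since $4\epsilon\le1$, both bounds follow. ∎

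**Step 3. Anti-concentration for monotone sets.** Fix a class $J$ and a power of two $r\le\lceil|J|/(2M)\rceil$. Let $t_r$ be an $H^{-3}$-quantile of the $r$th largest $|G_j|$ among the centers of $J$. Put $\delta_0=H^{-4}$.

**Lemma 5.** $\mathrm P(|G_j|\le t_r-\delta_0\text{ for all centers }j\text{ of }J)\ge e^{-rH}$.

*Proof.* Let $\mathcal A$ be the event that fewer than $r$ centers have $|G_j|>t_r$, so that $\mathrm P(\mathcal A)\ge H^{-3}$. On $\mathcal A$ at least half of the centers have $|G_j|\le t_r$. Hence $\mathrm P(|G_1|\le t_r)\ge H^{-3}/2$.

The numbers $\mathrm P(|G_j|>t_r\mid\mathcal A)$ sum to at most $r$. Divide the centers into at most $9r$ groups, each either a singleton or with sum at most $1/2$. Each group has $\mathrm P(\max|G_j|\le t_r)\ge H^{-3}/2$. By (T4), this probability remains at least $H^{-3}/4$ at $t_r-\delta_0$. Now apply (T1). ∎

**Lemma 6.** *At level $i\in\{3,8\}$, put $\mathbf p=\{b+e(G)\}/H_{i+4}$. For every decreasing Borel set $\mathcal D$,*
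$$\mathrm P\big(F(G)-\mathbf p\in\mathcal D,\ F(G)+\mathbf p\notin\mathcal D\big)\le C/H.$$

*Proof.* We regard all quantities as functions of $g$, and put $h=H_{i+2}$.

*Cells.* Let $\mathcal O$ be the symmetric convex event that every $G_j$ is within $HR$ of the appropriately signed value at its center. Consider the set on which the following hold: the event $\mathcal O$, the conclusions of Lemmas 1–3, and, for all $J$ and $r$, the $r$th largest $|G_j|$ among the centers is at least $t_r$. This *good set* has probability at least $1-C/H$.

Partition the values of the vector $(\log(U-c_U+\iota))_U$ into cubes of side $1/h$, and call their preimages *cells*. For a cell $\mathcal C$, let $\Omega_{\mathcal C}$ consist of its good points whose image is at least $1/(h\lambda^3)$ from every face. After a suitable shift of the cubes, the sets $\Omega_{\mathcal C}$ have total probability at least $1-C/H$. At most $e^{\lambda^3}$ of them are nonempty. By Lemma 3, (5) and (6),
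$$g\in\Omega_{\mathcal C},\quad|g'-g|\le h^{-2}\quad\Longrightarrow\quad g'\in\mathcal C.\tag{8}$$
Indeed, each $U$ changes by $\lesssim_{i+1}(U-c_U+\iota)h^{-2}$.

Discard the cells with $\mathrm P(\Omega_{\mathcal C})<e^{-h}$, and fix a remaining one. For a feature $U$ and a power of two $y\in[1,2mH^2]$, let $l_0(U,y)$ be the least $l$ such that
$$\mathrm P\big(\Omega_{\mathcal C}\cap\{U^{(l)}\ge c_U+y\}\big)\ge e^{-h},$$
with $l_0=\infty$ if there is none. Obtain $\Omega'_{\mathcal C}$ by removing these events for all $l<l_0(U,y)$. The total probability lost over all cells is negligible.

Let $\bar e_{J,l}$ be the largest $y$ such that $l_0(U,y)\le l$ for some feature of class $J$, or zero if there is none. Then $e\le2\bar e+1$ on $\Omega'_{\mathcal C}$. Put
$$\varpi=b/H_1+16\bar e/h,\qquad f=F(g_0)+\varpi,$$
where $g_0\in\Omega'_{\mathcal C}$; a cell with $\Omega'_{\mathcal C}$ empty is discarded. Lemma 4 with $\epsilon=2/h$ gives
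$$f-2\varpi\le F\le f\quad\text{on }\Omega_{\mathcal C}.\tag{9}$$

*A set on which $F$ is smaller.* We claim that
$$K=\{F\le f-3\varpi\}\quad\text{has}\quad\mathrm P(K)\ge e^{-h^2}.\tag{10}$$

First fix $J$ and $r$. By the pigeonhole principle, there are $r$ fixed clusters whose centers all have modulus at least $t_r$ on a part of $\Omega_{\mathcal C}$ of probability at least $e^{-h}m^{-r}$. Let $\tilde G$ be $G$ with all coordinates in these clusters replaced by $t_r-HR$. This number is positive, since $t_r>\delta_0$. The symmetric convex set $\{F(\tilde G)\le f\}$ contains that part of $\Omega_{\mathcal C}$.

Intersect this set with $\mathcal O$ and with the event of Lemma 5. On the intersection, $|G_j|\le t_r-\delta_0+HR$ for all $j\in J$. Hence $F+\mathbf m\le f$ there, where $\mathbf m_{J,l}=\delta_0^2\min(l,rM)/2$ and $\mathbf m$ vanishes on the other classes.

Put $\psi(x)=\Phi^{-1}(\mathrm P(F+x\mathbf m\le f))$. We have $\psi(0)\ge-C\sqrt h$, and (T1) gives $\psi(1)\ge-C\sqrt{rh}$. By (T2), $\psi(r^{-1/2})\ge-C\sqrt h$, so
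$$\mathrm P(F+\mathbf m/\sqrt r\le f)\ge e^{-Ch}.\tag{11}$$
Note that $\max_r\min(l,rM)/\sqrt r\ge b_l/2$.

Next fix $U$ and $y$ with $l_0=l_0(U,y)<\infty$. By (5), $\phi(x)=x^2-u(x)/\Lambda$ is even and convex for $\Lambda=C\lambda H^2$. Both $\phi$ and $u$ increase with $|x|$. Thus $F_l=\phi_l+U^{(l)}/\Lambda$, where $\phi_l$, the sum of the $l$ largest $\phi(G_j)$ in $J$, is convex. The symmetric convex set
$$\{F\le f\}\cap\{\phi_l+(c_U+y)/\Lambda\le f_{J,l}\text{ for all }l\ge l_0\}$$
contains $\Omega_{\mathcal C}\cap\{U^{(l_0)}\ge c_U+y\}$. Intersecting it with $\{U\le c_U\}$ and using (T1), we obtain
$$\mathrm P\big(F\le f,\ F_{J,l}+y/\Lambda\le f_{J,l}\text{ for all }l\ge l_0\big)\ge e^{-h}\lambda^{-3}.\tag{12}$$

There are at most $\lambda^3$ events of the forms (11) and (12), and all are symmetric and convex. On their intersection, $F+\max(\delta_0^2b/4,\bar e/\Lambda)\le f$. So (T1) proves (10).

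*Interpolation.* Let $\eta=1/H_{i+3}$ and
$$E=\Omega'_{\mathcal C}\cap\{F-\eta\varpi/2\in\mathcal D\},\qquad E^+=\mathcal C\cap\{F+\eta\varpi/2\in\mathcal D\}.$$
Take $x\in E$ and $x'\in K$. By convexity and (9), $F((1-\eta)x+\eta x')\le F(x)-\eta\varpi$. If $\eta|x-x'|\le h^{-2}$, then (8) shows that this point lies in $E^+$. Otherwise $e^{-\eta(1-\eta)|x-x'|^2/2}\le e^{-h}$.

Applying (T3) to $\mathbf 1_{E^+}+e^{-h}$ gives
$$\mathrm P(E^+)+e^{-h}\ge\mathrm P(E)^{1-\eta}e^{-\eta h^2}\ge(1-\eta h^2)\mathrm P(E).$$
Now sum over the cells. They are disjoint, and the sets $\Omega'_{\mathcal C}$ cover all but probability $C/H$. Since $E^+\cap\Omega'_{\mathcal C}\subset E$, we get $\sum_{\mathcal C}\mathrm P(E\setminus E^+)\le C/H$. Finally, $\mathbf p\le\eta\varpi/2$ on $\Omega'_{\mathcal C}$. ∎

**Step 4. Coupling.** In this step we work at level $8$, and $\lesssim$ means $\lesssim_9$.

**Lemma 7.** *The vectors $Z$ and $G$ can be coupled so that, with probability at least $1-C/H$, (7) holds for all features with $z=G$, $z'=Z$ and $\epsilon\lesssim1/H_{13}$.*

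*Proof.* For a function $f$ of one variable, define
$$\mathcal Lf=f''-xf',\qquad\mathcal Mf=f'''/6-xf''/2-f'/2.$$
Choose vectors $\mathbf b_j$ with $\mathbf b_j\cdot\mathbf b_{j'}=\mathrm E\xi_{1j}^2\xi_{1j'}^2$, using the untruncated law. For each feature put
$$w_4=\frac{H_{14}}{\sqrt n}\sum\mathcal Lu(z_j)\,\mathbf b_j,\qquad w_5=\frac{H_{14}}{\sqrt n}\sum\mathcal Mu(z_j)\,\mathrm E\xi_{1j}^3,$$
$$w=(U-c_U,\mathbf v,\mathbf A,w_4,w_5),\qquad\rho^2=(\theta c_U+\iota)^2+|w|^2.$$
By construction,
$$U\le2n\rho/H_{15},\qquad\sigma\le\rho.\tag{13}$$

*The size of $\rho(G)$.* We show that, with probability at least $1-C/H$, all features satisfy
$$\rho(G)\lesssim U(G)-c_U+\theta U(G)+\iota.\tag{14}$$
For $U_0,\sigma_0>0$, the function $\mathcal V=U/U_0+\sigma/\sigma_0$ is even and convex in $g$. Let $\mu$ be the Gaussian law tilted by $e^{-\mathcal V}$. Fix $|\chi_j|\le1$, and let $\Xi=\sum\chi_jf(G_j)$ with $f\in\{\mathcal Lu,\mathcal Mu\}$.

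If $f=\mathcal Mu$, then $\Xi$ is odd, so $\mathrm E_\mu\Xi=0$. If $f=\mathcal Lu$, integration by parts gives $\mathrm E_\mu\Xi=\mathrm E_\mu(\mathbf x\cdot\nabla\mathcal V)$, where $\mathbf x=\sum\chi_ju'(G_j)\mathbf a_j$. By (5) and (6),
$$|\nabla\Xi|^2+|\mathbf x|^2\le\{\lambda(1+\|G\|_\infty)\}^CU_0\sigma_0\mathcal V^2,\qquad|\nabla\mathcal V|\le C\lambda(1+\|G\|_\infty)\mathcal V.$$
Thus (T5) gives $\mathrm E(\Xi^2e^{-\mathcal V})\lesssim U_0\sigma_0$.

Use this bound directly for $w_5$. For $w_4$, take $\chi_j=\xi_{1j}^2/\|\xi_1\|_\infty^2$ and integrate over $\xi_1$. Markov's inequality and a union bound over features and over powers of two $U_0,\sigma_0\in[\iota,4mH^2]$ give
$$|w_4|+|w_5|\lesssim H_{14}\sqrt{(U+\iota)(\sigma+\iota)/n}\le\sigma+\iota+\theta(U+\iota).$$
Together with Lemma 3, this proves (14).

*One replacement.* We use Lindeberg's method. At each step, replace $\xi_i$ in the numerator by a Gaussian vector with covariance $\Sigma$, and replace $\xi_{ij}^2$ in the denominator by $1$. The two ends of this chain are $Z$ and $G$.

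Condition on all summands but the current one. Let $\nu_j$ be their total contribution to the squared denominator, divided by $n$, and let $z$ be their self-normalized vector. Outside a negligible event, $\|z\|_\infty\le H$ and $|\nu_j-1|\le H^3/\sqrt n$.

Put $y_j=(n\nu_j)^{-1/2}$, and let $x_j$ be $y_j$ times the $j$th coordinate of the inserted summand. Inserting $\xi_i$ sends $z_j$ to $(z_j+x_j)/(1+x_j^2)^{1/2}$. Inserting the Gaussian vector sends it to $(z_j+x_j)/(1+y_j^2)^{1/2}$.

Each component of $w$ has the form $\sum f_j(z_j)$ plus a constant. Expand its increment as $D_1+D_2+D_3+D_4$, where $D_4$ is the fourth-order remainder. For $\xi_i$,
$$D_1=\sum f_j'x_j,\qquad D_2=\tfrac12\sum(\mathcal Lf_j)x_j^2,\qquad D_3=\sum(\mathcal Mf_j)x_j^3.$$
For the Gaussian vector, $D_1$ has the same form, $D_3$ is odd in $x$, and
$$D_2=\tfrac12\sum\{(\mathcal Lf_j)y_j^2+f_j''(x_j^2-y_j^2)\}.$$
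So the means of $D_1$ and $D_2$, and the joint second moments of all the $D_1$, agree for the two insertions, up to negligible truncation errors.

With $D'=D_2+D_3+D_4$ and $\rho=\rho(z)$, we claim that both insertions satisfy
$$\|D_1\|_2\lesssim\frac\rho{\sqrt n},\quad\|D'\|_2\lesssim\frac\rho{\sqrt nH_{14}},\quad|D'|\lesssim\frac\rho{H_{14}},\quad|\mathrm E(D_3+D_4)|\lesssim\frac\rho{nH_{14}}.\tag{15}$$
By (5), $u$ changes by a bounded factor over the range of the expansion.

For the first bound, $n\mathrm E|D_1|^2$ is $\lesssim|\mathbf v|^2+U\sigma/n$ for the component $U$. It is $\lesssim\sigma^2$ for $\mathbf v$ and $\mathbf A$, and $\lesssim H_{14}^2U\sigma/n$ for $w_4$ and $w_5$. All of these are $\lesssim\rho^2$ by (13).

For the last four components, (5), (6) and (13) bound every sum $\sum\chi_jf_j^{(r)}$, with $|\chi_j|\le1$ and $r\le4$, by $\lesssim\sqrt n\rho/H_{14}$. This gives the other three bounds in (15) for those components.

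For the component $U$, we have $|D_r|\lesssim Un^{-r/2}$. By (13), only $\|D_2\|_2$ and $\mathrm ED_3$ need more. Replacing $\nu_j$ by $1$ changes $D_2$ by $\lesssim Un^{-3/2}$ and $D_3$ by $\lesssim Un^{-2}$. After this replacement, inserting $\xi_i$ gives
$$\|D_2\|_2\le\frac{|w_4|}{\sqrt nH_{14}},\qquad|\mathrm ED_3|\le\frac{|w_5|}{nH_{14}},$$
up to truncation errors. For the Gaussian insertion $\mathrm ED_3=0$, and $\|D_2\|_2\lesssim|w_4|/(\sqrt nH_{14})+\sigma/n$. Here we used $|\sum\mathcal Lu|\le|\sum\mathcal Lu\,\mathbf b_j|$, which follows from Jensen's inequality. This proves (15).

Since $D_1$ is linear in the summand, Minkowski's inequality and the definition of $\kappa$ give $\mathrm E|D_1|^3\lesssim\kappa\rho^3n^{-3/2}$. By (2) and (15), the whole increment $D$ satisfies $\mathrm E|D|^3\lesssim\rho^3/(nH_{14})$.

*Test functions.* Let $V$ collect $\log\rho$ and $(U-c_U)/\rho$ over all features. As functions of $w$, these have $r$th derivatives bounded by $C\rho^{-r}$ for $r\le3$. Let $\varphi$ take values in $[0,1]$ and have derivatives up to order three that are $\lesssim_{13}1$.

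Expand $\varphi(V)$ to second order in the increments $D$. The remainder is $\lesssim_{13}\sum_U|D|^3/\rho^3$. This follows from Taylor's theorem if every $|D|\le\rho/2$, and from the boundedness of $\varphi$ otherwise. By (15) and the matching moments, each replacement costs $\lesssim_{13}1/(nH_{14})$. Hence
$$|\mathrm E\varphi(V(Z))-\mathrm E\varphi(V(G))|\le1/H_{13}.$$
Apply this to mollified indicators of enlargements of arbitrary closed sets. By Strassen (1965), there is a coupling with $\|V(Z)-V(G)\|_\infty\le2/H_{13}$ outside probability $2/H_{13}$. On that event $|U(Z)-U(G)|\le C\rho(G)/H_{13}$, and (14) completes the proof. ∎

**Completion of the proof.** Lemmas 1–4 and 7 at level $8$ give, with probability at least $1-C/H$,
$$|F(Z)-F(G)|\le b/H_7+e(G)/H_{12}.$$
Apply Lemma 6 at level $8$ to the deterministic sets $\mathcal D\pm b/H_7$ to remove the second term. Then apply it at level $3$ to remove the first. This yields $|\mathrm P(F(Z)\in\mathcal D)-\mathrm P(F(G)\in\mathcal D)|\le C/H$. ∎

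### 4.2 Proof of Theorem 2

*Moments.* Under $H_0$, $\xi_1=\mathbf X^{*\top}(\mathbf I-\mathbf P_1)\boldsymbol\varepsilon$ has mean zero. Conditioning on the covariates and using (A1) gives $\|v^\top\xi_1\|_r\le CBr\sqrt d\,\|v^\top X^*\|_r$. Conditioning on the nuisance covariates and using (A2) gives
$$\mathrm E(v^\top\xi_1)^2\ge B^{-1}\mathrm E|(\mathbf I-\mathbf P_1)\mathbf X^*v|^2\ge B^{-2}(d-q)\|v^\top X^*\|_2^2.$$
With (A3), the standardized $\xi_i$ therefore satisfy the assumptions of Theorem 1 with bounded constants. Standardization does not change $Z$.

*Bootstrap.* We use the two-copy argument of Hoeffding (1952). For independent signs $\zeta_i$ and $\zeta_i'$, the vectors $(\zeta_i\xi_i,\zeta_i'\xi_i)$ satisfy the same assumptions and have covariance $\Sigma\oplus\Sigma$. Let $\delta_n$ be the error bound in the two-set form of Theorem 1. Applying that form to $\mathcal D\times\mathcal D$ gives
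$$\mathrm E\{\mathrm P^*(L(Z^*)\in\mathcal D)-\mathrm P(L(G)\in\mathcal D)\}^2\le3\delta_n.\tag{16}$$
Put $\epsilon=\delta_n^{1/4}$, and apply (16) at $O(1/\epsilon)$ quantiles of each $L_l(G)$. Outside probability $C|\mathcal G|\delta_n/\epsilon^3=o(1)$,
$$\max_{l\in\mathcal G}\sup_x|\hat S_l(x)-S_l(x)|\le\epsilon.\tag{17}$$

*Perturbing the $p$-values.* We claim that every increasing Borel set $E$ and every $0<\epsilon<1/4$ satisfy
$$\mathrm P(p^G\in E)-\mathrm P(p^G-\epsilon\mathbf 1\in E)\le C|\mathcal G|\sqrt\epsilon\log(2m/\epsilon).\tag{18}$$
Let $\eta=\sqrt\epsilon$, and let $c_l$ be the $\eta$-quantile of $L_l=L_l(G)$. By (T1), $\mathrm P(L_l\le c_l\text{ for all }l\in\mathcal G)\ge\eta^{|\mathcal G|}$. Put $L_l'=c_l+(L_l-c_l)/(1-\eta)$. Convexity and (T3) give
$$\mathrm P\big((S_l(L_l'))_l\in E\big)\ge\mathrm P(p^G\in E)-\eta|\mathcal G|\log(1/\eta).$$

The variable $\log L_l$ is $\log|g|^2$ plus an independent term, so its density is at most $C\sqrt m$. In particular, each $p_l^G$ is uniform. Also $G_1^2\le L_l$ and $\mathrm EL_l\le m$. Hence, outside probability $C\eta$, $\log(L_l-c_l)$ lies in a fixed interval of length $C\log(2m/\eta)$.

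Cut this interval into pieces of length $\eta$. In each piece, $S_l(L_l')\le S_l(L_l)-\epsilon$ holds except on a set of probability at most $\epsilon$. Summing over the pieces and over $l$ proves (18).

*Conclusion.* Extend $\Psi$ by clipping its arguments to $[0,1]$. On the event (17), $T$ lies between the two values $\Psi((S_l(L_l(Z)))_l\pm\epsilon\mathbf 1)$, and the same holds for $T^*$ with $Z^*$. These bounds are deterministic nondecreasing functions of $L$.

Theorem 1 and (18) now prove (i). In the same way, (16) and (18) give $\mathrm P^*(T^*\ge x_n)-\mathrm P(T^G\ge x_n)\to0$ in probability, for every deterministic sequence $x_n$.

For fixed $n$, letting $\epsilon\downarrow0$ in (18) and using the strict monotonicity of $\Psi$ shows that $T^G$ has no atoms. For small $a>0$, choose $x_n^\pm$ with $\mathrm P(T^G\ge x_n^\pm)=\alpha\mp a$. With probability tending to one, the test rejects if $T\ge x_n^+$ and accepts if $T\le x_n^-$. Use (i) and let $a\downarrow0$ to obtain (ii). ∎

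### 4.3 Proof of Theorem 3

Conditions (A1) and (A2) are immediate, and (A3) follows from Rosenthal's inequality. Given the errors, the $Z_j$ are i.i.d. with bounded fourth moments. Put
$$y_{ij}=\xi_{ij}\Big(\sum_l\xi_{lj}^2\Big)^{-1/2},\qquad M(u)=\mathrm Ee^{-uX_1^2},\qquad r(u)=\frac{\mathrm E(X_1e^{-uX_1^2})}{M(u)}.$$
Using $1/a=\int_0^\infty e^{-ua}\,du$, we have for $i\ne i'$
$$\mathrm E(y_{ij}y_{i'j}\mid\boldsymbol\varepsilon)=\int_0^\infty\varepsilon_i\varepsilon_{i'}\,r(u\varepsilon_i^2)\,r(u\varepsilon_{i'}^2)\prod_lM(u\varepsilon_l^2)\,du.$$
Here $r(u)=-u/\sqrt2+O(u^2)$, $|r(u)|\le Cu$ and $M(u\varepsilon_l^2)\le e^{-u/4}$. So this expectation is $O(n^{-3})$.

Sum over $i\ne i'$ and substitute $u=v/n$. Since $\mathrm E\varepsilon^3=1/\sqrt2$, the law of large numbers and dominated convergence give
$$n\{\mathrm E(Z_j^2\mid\boldsymbol\varepsilon)-1\}\to\int_0^\infty\frac{v^2}4e^{-v}\,dv=\frac12.$$
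Hence $L_m(Z)=m+\{1/2+o_P(1)\}m/n+O_P(\sqrt m)$, whereas $L_m(G)=m+O_P(\sqrt m)$.

Given the data, $L_m(Z^*)$ has mean $m$ and variance $2\sum_{i\ne i'}(\sum_jy_{ij}y_{i'j})^2$. Since $|y_{ij}|\le C/\sqrt n$, this variance has expectation at most $C(m+m^2/n^4)$, which is $o(m^2/n^2)$. Both conclusions follow from Chebyshev's inequality. ∎
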